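# Shifted Inner Product Similarity and the Computational Limit of Its Approximation Capability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shifted inner product similarity (SIPS) approximates every conditionally positive definite (CPD) similarity when its neural networks are large enough. We ask whether the networks can be kept small whenever the similarity itself is easy to approximate, and we prove that this is possible if and only if PSPACE ⊆ P/poly. For the lower bound, we construct positive definite (PD) similarities that inner product difference similarity (IPDS) approximates with polynomial size, whereas any SIPS approximation, even a far less accurate one, yields a circuit for a PSPACE-complete problem. The bound holds for every depth and feature dimension. Hence, unless PSPACE ⊆ P/poly, indefinite inner products are superpolynomially more efficient than SIPS even for PD targets.

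## 1 INTRODUCTION

Graph embedding represents the association between two data vectors by comparing their feature vectors, which are computed by a neural network (NN). The comparison rule determines which similarities can be represented. Inner product similarity (IPS) approximates exactly the PD similarities (Okuno et al., 2018). Okuno, Kim and Shimodaira (2019) added bias terms and proved that the resulting SIPS approximates all CPD similarities. For non-CPD similarities they introduced IPDS, which Kim et al. (2019) developed further.

These theorems suggest that SIPS suffices whenever the target is CPD. However, the network size guaranteed by Theorem 5.2 of Okuno et al. (2019) is exponential in the data dimension $p$. Such growth is unavoidable under smoothness assumptions alone, so the natural improvement would be a relative guarantee. Those authors note that a single NN applied to the pair $(x,x')$ is also universal, and that the inner product is an extra constraint. This leads to our question: *if a CPD similarity is approximated by a small pairwise NN, or even by a small IPDS, is it also approximated by a small SIPS?*

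Later work does not settle this question. Altabaa and Lafferty (2024), Jeong et al. (2025) and Li et al. (2026) bound network size or feature dimension through spectral decay or smoothness. Lower bounds for two-encoder models, such as those of Zhao and Li (2026), rely on rank. Rank is no obstacle here, since by the Johnson–Lindenstrauss lemma a bounded PD similarity on $2^p$ points needs only $O(p/\varepsilon^2)$ features for uniform error $\varepsilon$.

The closest results we know concern equivalence relations, whose indicator functions are PD. Blass and Gurevich (1984) studied whether an efficiently decidable equivalence relation has an efficiently computable complete invariant. Fortnow and Grochow (2011) showed that a positive answer implies UP ⊆ BQP. Gil-Fuster et al. (2024) posed a related question for quantum feature maps. Our lower bounds allow approximation error, and they apply even when a small indefinite factorization is given, so that positivity is the only obstacle. Moreover, our main complexity assumption is necessary as well as sufficient.

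This paper makes three contributions:

1. We encode exponentially large linear systems in PD similarities, so that a small IPDS approximates the similarity while every accurate SIPS solves the system.
2. We deduce superpolynomial gaps between SIPS and IPDS under PSPACE ⊄ P/poly. Under stronger standard assumptions, we obtain gaps at constant error, and similarities for which IPDS is efficient at all accuracies.
3. We prove a converse. If PSPACE ⊆ P/poly, then SIPS matches both IPDS and pairwise NNs on bounded CPD similarities, with polynomial overhead.

## 2 BACKGROUND

A *similarity* is a continuous symmetric function $h$ on $\mathcal X^2$, where $\mathcal X=[0,1]^p$ unless stated otherwise. It is PD if $\sum_{i,j}c_ic_jh(x_i,x_j)\ge0$ for all finite families of points and real coefficients. It is CPD if this holds whenever $\sum_ic_i=0$.

We call $h$ *regular* if it is PD, $C^1$, of finite rank, and $|h|\le1$. With the identity as the underlying feature map, such similarities satisfy conditions (C-1)–(C-3) of Okuno et al. (2019).

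**Models.** With NNs $f,f_-,u,H$, we consider

$$
\begin{aligned}
\text{SIPS:}&\quad \langle f(x),f(x')\rangle+u(x)+u(x'),\\
\text{IPDS:}&\quad \langle f(x),f(x')\rangle-\langle f_-(x),f_-(x')\rangle,\\
\text{pairwise NN:}&\quad H(x,x').
\end{aligned}
$$

IPS and its constantly shifted version are special cases of SIPS.

**NN architecture.** All NNs are feedforward ReLU networks with real weights and arbitrary depth. A NN has *size* at most $s$ if it has at most $s$ units, including inputs and outputs, and at most $s$ weights and biases, each of absolute value at most $2^s$. The size of a model is the total size of its NNs. We write $W_{\rm SIPS}(h,\varepsilon)$, $W_{\rm IPDS}(h,\varepsilon)$ and $W_{\rm pair}(h,\varepsilon)$ for the least size attaining uniform error at most $\varepsilon$.

We use two elementary facts.

- **(N-1)** A Boolean circuit of size $s$ is computed exactly on Boolean inputs by a NN of size $O(s)$.
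- **(N-2)** A model of size $s$ is $2^{O(s^2)}$-Lipschitz on the cube, both in its inputs and in its weights. Rounding the weights therefore gives a Boolean circuit of size $\mathrm{poly}(s,b)$ that evaluates it within $2^{-b}$ on $b$-bit inputs.

**Complexity classes.** PSPACE consists of the languages decidable in polynomial space. P/poly and BQP/poly consist of those with polynomial-size Boolean circuits and bounded-error quantum circuits, respectively. UP consists of the NP languages having a verifier with at most one witness per input. The assumption PSPACE ⊄ P/poly follows from NP ⊄ P/poly. The assumption UP ⊄ P/poly holds if integer factoring has no polynomial-size circuits.

## 3 LIMITATION OF SIPS

Section 3.1 gives a simple unconditional gap on finite data sets. Sections 3.2–3.4 develop the construction for the whole cube, and Section 3.5 states its consequences.

### 3.1 Finite Sets of Data Vectors

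**Proposition 3.1.** For every $p\ge3$ there are $\mathcal X\subset\{0,1\}^p$ and a PD similarity $h:\mathcal X^2\to\{0,1\}$ such that

$$
W_{\rm IPDS}(h,\delta)\le\mathrm{poly}(p,1/\delta)\quad(0<\delta<1),\qquad W_{\rm SIPS}(h,1/12)\ge2^{\Omega(p)}.
$$

Supplement B.1 proves this by counting: the set $\mathcal X$ holds exponentially many bits that SIPS must memorize. The approximation theorem of Okuno et al. (2019) concerns the whole cube, which holds no such information. There, the small model already determines the target approximately, and a different mechanism is needed.

### 3.2 Local Systems

**Definition 3.1.** A *local system* of order $k$ has variables $a_v$ for $v\in\{0,1\}^k$, and is described by a circuit of size $s_0\ge k$. Given a name $e\in\{0,1\}^k$, the circuit returns either "void", or a color in $\{1,\dots,5\}$ and an equation

$$
\sum_{v\in S_e}B_{ev}a_v=b_e .
$$

Here $S_e$ is a list of one to three distinct variables, the $B_{ev}$ are integers with $\sum_v|B_{ev}|\le4$, and $b_e\in\{0,\pm\frac12,\pm1\}$. We require:

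- **(L-1)** Equations with different names and the same color share no variable.
- **(L-2)** There is a solution with all $a_v\in[-1,1]$.

A *$\zeta$-solution* is a vector $\hat a$ that satisfies every equation within $\zeta$ and has all $|\hat a_v|\le1+\zeta$.

**Example 3.1 (Unique witnesses).** Let $R(z,w)$ be a UP verifier. The name $(z,w,r)$ is void unless $R$ accepts $(z,w)$, in which case it gives the equation $a_{z,r}=2w_r-1$ with color 1. Uniqueness of the witness gives (L-1) and (L-2).

**Example 3.2 (Interactive proofs).** Let $L_1\in$ PSPACE, and let $L_0$ be its complement. We use IP = PSPACE with public coins and perfect completeness (Shamir, 1992; Arora and Barak, 2009, Chapter 8). After inserting dummy moves, it takes the following form.

There are a polynomial $T=T(n)$ and polynomial-time predicates $R_c(z,y)\in\{0,1\}$, where $c\in\{0,1\}$, $z\in\{0,1\}^n$ and $y\in\{0,1\}^T$. Put $V_c(z,y)=R_c(z,y)$ when $|y|=T$. For shorter $y$, let $V_c(z,y)$ be the maximum of $V_c(z,y0)$ and $V_c(z,y1)$ if $|y|$ is even, and their mean if $|y|$ is odd. Then $V_c(z,\emptyset)=1$ for $z\in L_c$, and $V_c(z,\emptyset)\le\frac12$ otherwise.

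We write the usual linear constraints for these values with slack variables $\lambda$, and couple the two games:

| Equation | Range | Color |
|---|---|---|
| $2a_{c,z,y}-a_{c,z,y0}-a_{c,z,y1}=0$ | $y$ of odd length $<T$ | 1 |
| $a_{c,z,y}-a_{c,z,yd}-\lambda_{c,z,yd}=1$ | $y$ of even length $<T$, $d\in\{0,1\}$ | $2+d$ |
| $a_{c,z,y}=R_c(z,y)$ | $y$ of length $T$ | 4 |
| $a_{0,z,\emptyset}+a_{1,z,\emptyset}+\lambda_z=\frac12$ | all $z$ | 5 |

Condition (L-1) is immediate. Setting $a_{c,z,y}=V_c(z,y)$ puts every slack variable in $[-1,0]$, which gives (L-2). The order is $k=O(n+T)$, and $s_0=\mathrm{poly}(n)$.

### 3.3 Proposed Similarity

Fix a local system, a solution $a$ as in (L-2), and an integer $\ell\ge1$.

**Tests.** A *test* is a pair $t=(e,\sigma)$, where $e$ is not void and $\sigma\in\{\pm1\}^3$. For $v\in S_e$, let $\sigma_v$ be the entry of $\sigma$ at the position of $v$ in the list. Let $\kappa(t)\in\{1,\dots,40\}$ enumerate the pair (color of $e$, $\sigma$). By (L-1), distinct tests with the same $\kappa$ share no variable.

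For each variable choose unit vectors $\alpha_v^+,\alpha_v^-$ with $\langle\alpha_v^+,\alpha_v^-\rangle=a_v$, using orthogonal planes for different variables. Put

$$
\alpha_t^+=\sum_{v\in S_e}\sigma_v\alpha_v^+,\qquad
\alpha_t^-=\sum_{v\in S_e}\sigma_vB_{ev}\alpha_v^- . \tag{1}
$$

These vectors have norm at most 4, and $\langle\alpha_t^+,\alpha_t^-\rangle=b_e$.

**Bases.** For $0\le\kappa\le41$, let $\mathcal B_\kappa$ be the standard basis of $\mathbb R^2$ rotated by $\kappa\pi/84$. Vectors from different bases have inner product at most

$$\rho:=\cos(\pi/84)<1$$

in absolute value. We use the following orthonormal product bases of $(\mathbb R^2)^{\otimes\ell}$, indexed by $i\in\{0,1\}^\ell$.

- The basis $(\xi_i^+)$ uses $\mathcal B_0$ in every factor, and $(\xi_i^-)$ uses $\mathcal B_{41}$ in every factor.
- For $0\le j\le\ell$, the basis $(\xi_i^{t,\pm,j})$ is obtained from $(\xi_i^\pm)$ by using $\mathcal B_{\kappa(t)}$ in the first $j$ factors.

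In particular, $\xi_i^{t,\pm,0}=\xi_i^\pm$ and $\xi_i^{t,+,\ell}=\xi_i^{t,-,\ell}$.

**Feature vectors.** For *variable labels* $(v,\pm,i)$ and *test labels* $(t,\pm,j,i)$, define

$$
\Phi(v,\pm,i)=\alpha_v^\pm\otimes\xi_i^\pm,\qquad
\Phi(t,\pm,j,i)=\alpha_t^\pm\otimes\xi_i^{t,\pm,j}.
$$

We call the sign the *side* of the label. Write labels as strings in $\{0,1\}^q$, with $q=O(k+\ell)$, and set $\Phi=0$ on all other strings.

For $x\in[0,1]^q$, let $[x]$ be a nearest vertex, and define

$$
\omega(x)=\max\Big\{0,\,1-8\sum_{r=1}^qx_r(1-x_r)\Big\}^2,\qquad
h(x,x')=\frac{\omega(x)\omega(x')}{16}\big\langle\Phi([x]),\Phi([x'])\big\rangle. \tag{2}
$$

The function $\omega$ is $C^1$ and equals 1 at the vertices. It vanishes whenever a coordinate lies in $[\frac14,\frac34]$. Hence $h$ is regular.

### 3.4 Interpretation of the Construction

The number $a_v$ is spread over $4^\ell$ values of $h$, each of magnitude at most $\rho^\ell$. Every larger value of $h$ can be read from the equations without solving them. IPDS can therefore replace the small values by zero.

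SIPS cannot do the same. A short linear relation among the vectors $\Phi$ says that a certain squared norm is zero, so Euclidean feature vectors must nearly obey it. Changing one tensor factor at a time, as in the fast Fourier transform, uses only three-term relations. These relations gather the small values back into $a_v$ and force the equations to hold approximately.

**Theorem 3.1 (Encoding of local systems).** The similarity (2) has the following properties.

(a) For every $\eta\in(0,1)$,

$$
W_{\rm IPDS}(h,\rho^\ell+\eta)\le\mathrm{poly}(s_0,\ell,1/\eta),\qquad
W_{\rm IPDS}(h,\eta)\le\mathrm{poly}(2^q,1/\eta).
$$

(b) Suppose that $\zeta:=800\ell\sqrt\varepsilon\le1/100$, and let $s=W_{\rm SIPS}(h,\varepsilon)$. There is a $\zeta$-solution $\hat a$ such that $v\mapsto\hat a_v$ is computed within $1/20$ by a Boolean circuit of size $4^\ell\mathrm{poly}(s)$. It is also computed within $1/20$, with probability at least $2/3$, by a quantum circuit of size $\mathrm{poly}(s)$.

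Supplement B.2 contains the proof, which uses no complexity assumption.

### 3.5 Separation Theorems

Below, $h_p$ is a similarity on $[0,1]^p$, and *superpolynomial* means not bounded by any polynomial in $p$.

**Theorem 3.2 (Exact condition for a gap).** Fix any $\mu>\nu>0$. The following are equivalent.

1. PSPACE ⊄ P/poly.
2. There are regular $h_p$ such that $W_{\rm IPDS}(h_p,p^{-\mu})\le\mathrm{poly}(p)$, while $W_{\rm SIPS}(h_p,p^{-\nu})$ is superpolynomial.
3. There are CPD $h_p$ with $|h_p|\le1$ such that $\min\{W_{\rm IPDS},W_{\rm pair}\}(h_p,p^{-\mu})\le\mathrm{poly}(p)$, while $W_{\rm SIPS}(h_p,p^{-\nu})$ is superpolynomial.

For instance, under (1), polynomial-size IPDS can attain error $p^{-100}$ on a PD target for which polynomial-size SIPS cannot attain error $p^{-1/100}$.

**Theorem 3.3 (Gap with IPDS efficient at all accuracies).** Assume PSPACE ⊄ BQP/poly, and fix $\nu>0$. There are regular $h_p$ such that $W_{\rm IPDS}(h_p,\delta)\le\mathrm{poly}(p,1/\delta)$ for all $\delta\in(0,1)$, while $W_{\rm SIPS}(h_p,p^{-\nu})$ is superpolynomial.

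On this family, IPDS avoids the curse of dimensionality and SIPS does not.

**Theorem 3.4 (Gap at constant error).** Assume UP ⊄ P/poly. There is an absolute constant $c>0$ with the following property. For each fixed $\delta\in(0,\frac12]$, there are regular $h_p$ such that $W_{\rm IPDS}(h_p,\delta)\le\mathrm{poly}(p)$, while $W_{\rm SIPS}(h_p,c/\log^2(1/\delta))$ is superpolynomial.

If some UP verifier has witnesses of length $O(n)$ that require circuits of size $2^{\Omega(n)}$ to find, the same proof gives the lower bound $2^{\Omega(p)}$. The three theorems are proved in Supplement B.3.

## 4 MATCHING UPPER BOUND

The next theorem shows that the assumption in Theorem 3.2 cannot be weakened.

**Theorem 4.1 (Efficient approximation by SIPS).** Assume PSPACE ⊆ P/poly. Let $h$ be CPD on $[0,1]^p$ with $|h|\le1$. Suppose that an IPDS or a pairwise NN of size $s$ approximates $h$ within $\delta\le1$. Then, for every $\varepsilon\in(0,1)$,

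$$
W_{\rm SIPS}(h,5\delta+\varepsilon)\le\mathrm{poly}(s,1/\varepsilon),
$$

where the polynomial does not depend on $h$, $p$ or $\delta$.

The proof occupies Supplement C. After centering, the given model defines an exponentially large matrix that is entrywise close to a positive semidefinite one. We find an approximate Gram factorization in polynomial space, reduce its dimension, and interpolate it by a NN.

## 5 CONCLUSION

The approximation theorem for SIPS can be strengthened to one with polynomial overhead exactly when PSPACE ⊆ P/poly. If this inclusion fails, as is widely expected, negative directions save network size even for smooth PD similarities. Our results concern uniform error and worst-case targets. We make no claim about mean-square error or particular data sets.

---

# Supplementary Material

## A Auxiliary Lemmas

Let $\Sigma\subset\mathbb R^2$ consist of the 84 vectors in the bases $\mathcal B_\kappa$. For a bit string $y$, its 1-hot vector $\mathbf 1_y$ is a tensor product of vectors from $\mathcal B_0$. The first lemma is a simple form of recursive tensor sketching (cf. Ahle et al., 2020).

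**Lemma A.1.** For $m\ge1$ and $\eta\in(0,1)$, a circuit of size $\mathrm{poly}(m/\eta)$ maps each $\beta\in\Sigma^m$ to a vector $Y(\beta)$ such that

$$
\Big|\langle Y(\beta),Y(\beta')\rangle-\prod_{r=1}^m\langle\beta_r,\beta_r'\rangle\Big|\le\eta\qquad\text{for all }\beta,\beta'.
$$

*Proof.* We use the following form of the Johnson–Lindenstrauss lemma (Achlioptas, 2003). For $N\ge2$ vectors of norm at most 2, some matrix with $D=O(\theta^{-2}\log N)$ rows and entries $\pm D^{-1/2}$ preserves all their inner products within $\theta$.

Put $Y_0=1$ and $Y_r=R_r(Y_{r-1}\otimes\beta_r)$. Choose $R_r$ as above, with $\theta=\eta/(2m)$, for the at most $84^r$ possible arguments. Since $|\langle\beta_r,\beta_r'\rangle|\le1$, induction bounds the error after step $r$ by $r\theta$. In particular, all squared norms stay below 2. Arithmetic with polynomially many bits adds error at most $\eta/2$. □

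**Lemma A.2.** Suppose that a circuit of size $s\ge q$ outputs a fixed-point vector $F(y)$ for $y\in\{0,1\}^q$. For $\eta\in(0,1)$, a NN of size $\mathrm{poly}(s,1/\eta)$ computes $\tilde\omega(x)F([x])$. Here $\tilde\omega:[0,1]^q\to[0,1]$ depends only on $q$ and $\eta$, and $|\tilde\omega-\omega|\le\eta$.

*Proof.* In the definition of $\omega$, replace $t(1-t)$ by a piecewise linear interpolant with error at most $\eta/(32q)$. The outer function $\max\{0,1-8t\}^2$ is 16-Lipschitz for $t\ge0$. Replace it by an interpolant with error at most $\eta/2$ that vanishes for $t\ge1/8$. This defines $\tilde\omega$. It vanishes if some coordinate is in $[\frac14,\frac34]$, since $\frac3{16}-\frac1{32}>\frac18$.

Elsewhere, clipping $2x_r-\frac12$ to $[0,1]$ computes $[x]$ exactly, and (N-1) gives the binary digits of $F([x])$. Replace each computed digit $d$ by $\min\{\tilde\omega,\max\{0,d\}\}$. At every point this equals $\tilde\omega$ times the correct digit. A linear output layer finishes the construction. □

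## B Proofs of the Lower Bounds

### B.1 Proof of Proposition 3.1

Let $n=p-2$, and use points $(z,r)\in\{0,1\}^n\times\{1,2,3\}$. Let $M$ be the $3\times3$ matrix with $M_{13}=M_{31}=0$ and all other entries 1. Put

$$h((z,r),(z',r'))=\langle\mathbf 1_z,\mathbf 1_{z'}\rangle M_{rr'}.$$

Write $M$ as a difference of two Gram matrices, and apply Lemma A.1 to $\mathbf 1_z$. With (N-1), this gives the IPDS bound on all these points.

Form $\mathcal X$ by deleting one point from each triple. For each of the $3^{2^n}$ choices, $h$ is PD on $\mathcal X$, because every $2\times2$ principal submatrix of $M$ is positive semidefinite.

No SIPS has error at most $1/11$ on all three two-point subsets of a triple. Otherwise its squared feature distances, in which the biases cancel, would satisfy $D_{12},D_{23}\le4/11$ and $D_{13}\ge18/11$. This contradicts $D_{13}\le2D_{12}+2D_{23}$. Thus a fixed SIPS attains error $1/11$ for at most $2^{2^n}$ choices of $\mathcal X$.

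By (N-2), every SIPS of size $s$ is within $1/132$ of one of $2^{\mathrm{poly}(s)}$ rounded models. If size $s$ gives error $1/12$ for every choice, then $2^{\mathrm{poly}(s)}\ge(3/2)^{2^n}$. Hence some choice requires $s\ge2^{\Omega(p)}$. □

### B.2 Proof of Theorem 3.1 (Encoding of local systems)

**Part (a).** For a label $x$, let $\xi(x)$ be the second tensor factor in the definition of $\Phi(x)$. Define three vectors, all zero on strings that are not labels.

- $P(x)$ is obtained from $\Phi(x)$ by replacing every $\alpha_v^\pm$, also inside (1), by $\mathbf 1_{(v,\pm)}$.
- $Q(x)$ is $\mathbf 1_t\otimes\xi(x)$ for a test label on side $+$, and $b_e\mathbf 1_t\otimes\xi(x)$ for a test label on side $-$. It is zero for variable labels.
- $\bar Q(x)=\pm Q(x)$, according to the side of $x$.

Put

$$
A(x,x')=\langle P(x),P(x')\rangle+\tfrac12\langle Q(x),Q(x')\rangle-\tfrac12\langle\bar Q(x),\bar Q(x')\rangle .
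$$

We claim that

$$
|A(x,x')-\langle\Phi(x),\Phi(x')\rangle|\le4\rho^\ell. \tag{3}
$$

For labels on the same side, the last two terms of $A$ cancel. The first is exact, because each of the families $(\alpha_v^+)$ and $(\alpha_v^-)$ is orthonormal.

For opposite sides, $A(x,x')=\langle Q(x),Q(x')\rangle$, and there are three cases.

1. If both labels belong to the same test, both quantities in (3) equal $b_e\langle\xi(x),\xi(x')\rangle$.
2. If they belong to distinct tests with the same $\kappa$, the tests share no variable, so both quantities vanish.
3. Otherwise $A(x,x')=0$. In each of the $\ell$ positions, $\xi(x)$ and $\xi(x')$ use different bases, so $|\langle\xi(x),\xi(x')\rangle|\le\rho^\ell$. The inner product of the first factors has magnitude at most 4, by (1) and $|a_v|\le1$.

This proves (3).

Each of $P(x),Q(x),\bar Q(x)$ is a combination of at most three product vectors over $\Sigma$, with coefficients of total magnitude at most 4. The factors and coefficients are computed from $x$ by one call to the circuit of the system. They do not involve the solution $a$.

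Replace each product vector by its image under Lemma A.1, and apply Lemma A.2. After scaling, we obtain an IPDS of size $\mathrm{poly}(s_0,\ell,1/\eta)$ and error at most $\rho^\ell+O(\eta)$. Rescaling $\eta$ gives the first bound.

For the second bound, the $2^q$ vectors $\Phi(y)$ span a space of dimension at most $2^q$. Tabulate their coordinates to $O(q+\log(1/\eta))$ bits and apply Lemma A.2.

**Part (b).** Let $(f,u)$ be a SIPS of size $s$ and error at most $\varepsilon$. Let $x_0$ be the center of the cube, so that $h(x_0,\cdot)=0$. Put

$$\varphi(x)=4(f(x)-f(x_0)),\qquad \tau=8\sqrt\varepsilon\le10^{-4}.$$

The quantity $\langle\varphi(x),\varphi(x')\rangle/16$ is an alternating sum of four SIPS values, in which the biases cancel. Hence, at the vertices,

$$
|\langle\varphi(x),\varphi(x')\rangle-\langle\Phi(x),\Phi(x')\rangle|\le\tau^2. \tag{4}
$$

Expanding a squared norm gives

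$$
\sum_rc_r\Phi(x_r)=0\quad\Longrightarrow\quad\Big\|\sum_rc_r\varphi(x_r)\Big\|\le\tau\sum_r|c_r|. \tag{5}
$$

Define

$$
F_v^\pm=2^{-\ell/2}\sum_i\xi_i^\pm\otimes\varphi(v,\pm,i),\qquad
F_{t,j}^\pm=2^{-\ell/2}\sum_i\xi_i^{t,\pm,j}\otimes\varphi(t,\pm,j,i),
$$

and put $\hat a_v=\langle F_v^+,F_v^-\rangle$. By (4), $\|F_v^\pm\|^2\le1+\tau^2$. Thus $|\hat a_v|\le1+\zeta$.

*The equations.* Fix a test $t=(e,\sigma)$, and put

$$
G_t^+=\sum_{v\in S_e}\sigma_vF_v^+,\qquad G_t^-=\sum_{v\in S_e}\sigma_vB_{ev}F_v^- .
$$

By (1), $\Phi(t,\pm,0,i)$ is the same combination of the vectors $\Phi(v,\pm,i)$. Applying (5) for each $i$ gives $\|F_{t,0}^\pm-G_t^\pm\|\le5\tau$.

For $j\ge1$, write $\xi_i^{t,\pm,j}=\sum_{i'}U_{ii'}\xi_{i'}^{t,\pm,j-1}$. The matrix $U$ is orthogonal and has at most two nonzero entries in each row. The vectors $\Phi$ satisfy the same relations. Expressing both tensors in the basis at step $j$, we obtain from (5) that

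$$
\|F_{t,j}^\pm-F_{t,j-1}^\pm\|^2
=2^{-\ell}\sum_i\Big\|\varphi(t,\pm,j,i)-\sum_{i'}U_{ii'}\varphi(t,\pm,j-1,i')\Big\|^2
\le(1+\sqrt2)^2\tau^2 .
$$

Therefore $\|F_{t,\ell}^\pm-G_t^\pm\|\le(5+3\ell)\tau\le8\ell\tau$.

At step $\ell$ the two sides use the same basis. By (4),

$$
\langle F_{t,\ell}^+,F_{t,\ell}^-\rangle=2^{-\ell}\sum_i\langle\varphi(t,+,\ell,i),\varphi(t,-,\ell,i)\rangle
$$

is within $\tau^2$ of $b_e$. The vectors $F_{t,\ell}^\pm$ and $G_t^\pm$ have norm at most 6. Hence

$$
|\langle G_t^+,G_t^-\rangle-b_e|\le96\ell\tau+\tau^2\le\zeta .
$$

Averaging over $\sigma\in\{\pm1\}^3$ removes the terms with $v\ne v'$ from $\langle G_t^+,G_t^-\rangle$, and leaves $\sum_vB_{ev}\hat a_v$. Thus $\hat a$ is a $\zeta$-solution.

*Boolean computation.* We have

$$
\hat a_v=2^{-\ell}\sum_{i,i'}\langle\xi_i^+,\xi_{i'}^-\rangle\,\langle\varphi(v,+,i),\varphi(v,-,i')\rangle .
$$

By (N-2), a circuit of size $4^\ell\mathrm{poly}(s)$ evaluates this sum within $1/20$.

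*Quantum computation.* The sum is a vector-valued version of Forrelation (Aaronson, 2010), and we estimate it in the same way. Normalize each $\varphi(v,\pm,i)$ in the definition of $F_v^\pm$. By (4), this gives unit vectors $\Psi^\pm$ within $\tau^2$ of $F_v^\pm$.

To prepare $\Psi^\pm$, start with the uniform superposition over $i$. Reversibly compute the at most $s$ coordinates of the normalized vector, load them as amplitudes by controlled rotations, and erase the workspace. Then rotate each index qubit into $\mathcal B_0$ or $\mathcal B_{41}$. This takes $\mathrm{poly}(s)$ gates for any fixed accuracy. A constant number of Hadamard tests estimates $\langle\Psi^+,\Psi^-\rangle$, which is within $3\tau^2$ of $\hat a_v$. □

### B.3 Proofs of Theorems 3.2–3.4 (Separation theorems)

We first show that an approximate solution of Example 3.2 decides $L_1$. Let $\hat a$ be a $\zeta$-solution with

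$$(2T+3)\zeta\le1/8. \tag{6}$$

At a node of even length, the bound $\hat\lambda\ge-1-\zeta$ gives $\hat a_{c,z,y}\ge\hat a_{c,z,yd}-2\zeta$ for both $d$. At a node of odd length, $\hat a_{c,z,y}$ is at least the mean of its children minus $\zeta/2$. Induction from the leaves gives

$$
\hat a_{c,z,\emptyset}\ge V_c(z,\emptyset)-(2T+1)\zeta .
$$

The equation of color 5 gives $\hat a_{0,z,\emptyset}+\hat a_{1,z,\emptyset}\le\frac32+2\zeta$. Consequently,

$$
\hat a_{1,z,\emptyset}\ge\tfrac78\quad(z\in L_1),\qquad \hat a_{1,z,\emptyset}\le\tfrac58\quad(z\notin L_1). \tag{7}
$$

In each proof below, we take input length $n=\lfloor p^\gamma\rfloor$ for a small constant $\gamma\in(0,1)$. Then $q\le p$ for large $p$, and $h_p$ is the similarity (2) with $p-q$ unused coordinates. We set $h_p=0$ for the remaining $p$. Fixing the unused coordinates to zero turns a SIPS for $h_p$ into one for (2). Every large $n$ occurs for $p=\lceil n^{1/\gamma}\rceil$, so circuits of size $\mathrm{poly}(p)$ give circuits of size $\mathrm{poly}(n)$ at all large input lengths.

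**Theorem 3.2.** Assume (1), and apply Example 3.2 to a language $L_1$ in PSPACE but not in P/poly. Take $\ell=O(\log p)$ with $\rho^\ell\le p^{-\mu}/2$. Take $\gamma$ so small that $k\le\sqrt p$ and $T\le p^{\nu/4}$ for large $p$. Theorem 3.1(a) gives the IPDS bound.

For $\varepsilon=p^{-\nu}$, we have $T\zeta=O(p^{-\nu/4}\log p)$. Thus (6) and $\zeta\le1/100$ hold for large $p$. Since $4^\ell=\mathrm{poly}(p)$, Theorem 3.1(b) and (7) would turn polynomial-size SIPS into polynomial-size circuits for $L_1$. This proves (2).

Clearly (2) implies (3). If (1) fails, apply Theorem 4.1 with $\delta=\varepsilon=p^{-\mu}$. Since $6p^{-\mu}\le p^{-\nu}$ for large $p$, statement (3) fails. □

**Theorem 3.3.** Take $L_1$ in PSPACE but not in BQP/poly, and put $\ell=k$. Choose $\gamma$ so that $k,T\le\min\{\sqrt p,p^{\nu/5}\}$ for large $p$. For $\varepsilon=p^{-\nu}$ we again have $T\zeta\to0$. The quantum part of Theorem 3.1(b), together with (7), gives the SIPS lower bound.

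For $\delta\ge2\rho^k$, the first bound in Theorem 3.1(a) gives IPDS size $\mathrm{poly}(p,1/\delta)$. For smaller $\delta$, we have $2^q=2^{O(k)}\le(2/\delta)^{O(1)}$, so the second bound applies. □

**Theorem 3.4.** Apply Example 3.1 to a language in UP but not in P/poly. Take the least $\ell$ with $\rho^\ell\le\delta/2$, so that $\ell=O(\log(1/\delta))$. Theorem 3.1(a) gives the IPDS bound.

For a sufficiently small absolute $c$, the choice $\varepsilon=c/\log^2(1/\delta)$ gives $\zeta\le1/100$. Whenever $z$ has a witness, the signs of the computed values $\hat a_{z,r}$ reveal it. Running the verifier on this candidate decides the language. Thus polynomial-size SIPS would place the language in P/poly.

If witnesses have length $O(n)$, then $q=O(n)$, and we may take $n$ proportional to $p$. This proves the exponential version. □

## C Proof of the Upper Bound

### C.1 Gram factorization in polynomial space

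We run multiplicative weights in polynomial space, as Jain et al. (2011) did for quantum interactive proofs. Our treatment of the diagonal constraints is close to that of Brandão et al. (2022), and the dimension reduction uses the sketch of Alon et al. (1999).

We need the standard regret bound (Arora and Kale, 2016). Let $M_1,\dots,M_J$ be any symmetric $m\times m$ matrices of operator norm at most $B$, with $J\ge\ln m$. Put $\theta=B^{-1}\sqrt{(\ln m)/J}$, and let $Y_r$ be $\exp(\theta\sum_{r'<r}M_{r'})$ divided by its trace. Then, for every positive semidefinite $Y^*$ of trace one,

$$
\frac1J\sum_{r=1}^J\langle M_r,Y^*-Y_r\rangle\le2B\sqrt{(\ln m)/J}. \tag{8}
$$

Diagonal matrices give the usual bound for $m$ experts.

Let $\mathcal E$ be the set of positive semidefinite $N\times N$ matrices with diagonal entries at most 1.

**Lemma C.1.** There is a polynomial-space algorithm with the following property. Its input is a circuit for a symmetric matrix $G\in[-2,2]^{N\times N}$ with $N=2^n$, an integer $1/\eta\ge2$ in unary, an advice string, and an index $i$. It outputs a vector $F(i)\in\mathbb R^K$, where $K=O(n\eta^{-6})$, with coordinates bounded by $2/(\eta\sqrt K)$. If $G$ is entrywise within $\delta$ of some $X^*\in\mathcal E$, then for some advice string of polynomial length,

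$$
\max_{i,j}|\langle F(i),F(j)\rangle-G_{ij}|\le\delta+O(\eta).
$$

*Proof.* **Step 1: linear optimization over $\mathcal E$.** Given a symmetric $Z$ with $\sum_{i,j}|Z_{ij}|\le1$, we construct $X\in\mathcal E$ such that

$$
\langle Z,X\rangle\ge\langle Z,X^*\rangle-5\eta. \tag{9}
$$

Put $d_i=\frac12(\sum_j|Z_{ij}|+1/N)$ and $C_{ij}=Z_{ij}/\sqrt{d_id_j}$. Then $\sum_id_i\le1$. Also $\|C\|_{\rm op}\le2$, because $|y^\top Cy|\le\sum_{i,j}|Z_{ij}|y_i^2/d_i$.

Add a zero row and column, indexed by 0, to $C$. Let $Y^*_{ij}=\sqrt{d_id_j}X^*_{ij}$ for $i,j\ge1$, and complete $Y^*$ to trace one by a diagonal entry at index 0.

Run (8) with $M_r=C-E_r/\eta$. Here $E_r$ is the diagonal 0–1 matrix marking those $i\ge1$ with $(Y_r)_{ii}>d_i$. Choose $J=\mathrm{poly}(n,1/\eta)$ so that the right side of (8) is at most $\eta$. Put

$$\Delta_r=\sum_{i\ge1}\max\{0,(Y_r)_{ii}-d_i\}.$$

Since $Y^*_{ii}\le d_i$ for $i\ge1$, we have $\langle E_r,Y_r-Y^*\rangle\ge\Delta_r$. Therefore

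$$
\frac1J\sum_r\big(\langle C,Y_r\rangle-\Delta_r/\eta\big)\ge\langle Z,X^*\rangle-\eta. \tag{10}
$$

For $i\ge1$, let $w_i$ be column $i$ of $Y_r^{1/2}$, and put $y_i=w_i/\max\{\|w_i\|,\sqrt{d_i}\}$. The Gram matrix $X_r$ of the $y_i$ lies in $\mathcal E$, and

$$\sum_i\|w_i-\sqrt{d_i}\,y_i\|^2\le\Delta_r.$$

Each of the families $(w_i)$ and $(\sqrt{d_i}\,y_i)$ has total squared norm at most 1. Hence

$$
|\langle C,Y_r\rangle-\langle Z,X_r\rangle|\le4\sqrt{\Delta_r}\le\Delta_r/\eta+4\eta .
$$

By (10), $X=J^{-1}\sum_rX_r$ satisfies (9). The construction does not use $X^*$.

**Step 2: fitting all entries.** Apply (8) to the $2N^2$ experts $(i,j,\pm)$. In round $t$, with current distribution $\pi_t$, put

$$Z_{ij}=\pi_t(i,j,+)-\pi_t(i,j,-).$$

Obtain $X^{(t)}$ from Step 1, and give expert $(i,j,\pm)$ the gain $\pm(G_{ij}-X^{(t)}_{ij})\in[-3,3]$. The matrices $Z$ are symmetric by induction. By (9), the expected gain is

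$$\langle Z,G-X^{(t)}\rangle\le\delta+5\eta.$$

After $O(n/\eta^2)$ rounds, (8) shows that the average of the $X^{(t)}$ is entrywise within $\delta+6\eta$ of $G$. This average is the Gram matrix of vectors $g_i$ of norm at most 1, obtained by concatenating and scaling the vectors from Step 1. Their dimension is $N'=N\,\mathrm{poly}(n,1/\eta)$.

**Step 3: precision and space.** We make three finite-precision changes.

- Round each $Z$ with total entrywise error at most $\eta$, keeping symmetry and $\sum|Z_{ij}|\le1$.
- Decide the marks in $E_r$ from values accurate within $\eta^2/N$.
- Round each $y_i$ within $\eta$, keeping its norm at most 1.

Inequality (8) holds for arbitrary gain sequences, so it applies to the sequences produced by these rounded objects. The changes therefore add only $O(\eta)$ to (9) and to the final error.

The computation now has polynomially many stages. Each produces an exponentially long table of numbers with polynomially many bits. Any entry is computable in polynomial space, given access to the earlier tables. Indeed, it involves only exponentially long sums, scalar operations with denominators at least $2^{-\mathrm{poly}}$, and exponentials of symmetric matrices of polynomial norm. The matrix $Y_r^{1/2}$ is itself such an exponential, up to a scalar. A Taylor polynomial of polynomial degree approximates each exponential within $2^{-\mathrm{poly}}$, and its entries are sums over index sequences of polynomial length.

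We recompute earlier entries whenever they are needed. The recursion has polynomial depth, so the total space is polynomial.

**Step 4: dimension reduction.** Let $\chi\in\{\pm1\}^{N'}$ have uniform, 4-wise independent entries, computable from a seed of $O(\log N')$ bits. For $\gamma_i=\langle\chi,g_i\rangle$, we have

$$\mathbb E\gamma_i\gamma_j=\langle g_i,g_j\rangle,\qquad \mathbb E\gamma_i^4\le3.$$

Let $\bar\gamma_i$ be $\gamma_i$ clipped to $[-1/\eta,1/\eta]$. Then $\mathbb E(\gamma_i-\bar\gamma_i)^2\le3\eta^2$. By Cauchy–Schwarz, $|\mathbb E\bar\gamma_i\bar\gamma_j-\langle g_i,g_j\rangle|\le4\eta$.

Hoeffding's inequality and a union bound give $K=O(n\eta^{-6})$ seeds whose empirical averages are within $\eta$ of all $N^2$ expectations. Use these seeds as advice, and output $K^{-1/2}(\bar\gamma_i^{(1)},\dots,\bar\gamma_i^{(K)})$ to sufficient precision. □

### C.2 Proof of Theorem 4.1 (Efficient approximation by SIPS)

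Let $H$ be the function computed by the given model, averaged with its transpose. Fix $x_0=0$, and put

$$
U(x)=H(x,x_0)-\tfrac12H(x_0,x_0),\qquad H_0(x,x')=H(x,x')-U(x)-U(x').
$$

Define $h_0$ from $h$ in the same way. This is the centering used by Okuno et al. (2019), and $h_0$ is PD because $h$ is CPD (Berg et al., 1984, Chapter 3, Lemma 2.1). Moreover, $|h_0|\le4$, $|H_0|\le8$ and $|H_0-h_0|\le4\delta$.

**Features on a grid.** Let $1/\eta\ge2$ be an integer. By (N-2), there is $m=\mathrm{poly}(s,1/\eta)$ such that moving each input coordinate by at most $2^{-m}$ changes $H$ by at most $\eta$. On the grid $\{0,2^{-m},\dots,1-2^{-m}\}^p$, a circuit of polynomial size computes a symmetric matrix $G$ with entries in $[-2,2]$ and within $\eta$ of $H_0/4$.

Apply Lemma C.1 with $X^*=h_0/4$. For grid points $x,x'$, it gives

$$
\big|4\langle F(x),F(x')\rangle+U(x)+U(x')-H(x,x')\big|\le4\delta+O(\eta). \tag{11}
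$$

The output bits of the algorithm in Lemma C.1 form one fixed language in PSPACE. By assumption, this language has polynomial-size circuits. Hardwiring the circuit for $G$, the value $\eta$ and the advice gives a circuit of size $\mathrm{poly}(s,1/\eta)$ for $F$. By (N-2), there is also such a circuit computing $U$ within $\eta$.

**Extension to the cube.** Let $J=p\eta^{-3}$. For $0\le r<J$, define a grid point $x^{(r)}$ by

$$
x^{(r)}_c=2^{-m}\min\{2^m-1,\ \lfloor2^mx_c+r/J\rfloor\}\qquad(1\le c\le p).
$$

Each coordinate is within $2^{-m}$ of $x_c$. Call $r$ *bad* for $x$ if some $2^mx_c+r/J$ is within $1/(3J)$ of an integer. Each coordinate makes at most one $r$ bad, so the fraction of bad values is at most $\eta^3$.

When $r$ is not bad, a NN extracts the bits of $x^{(r)}$ exactly, by successive comparisons implemented with ramps of slope $3J$. Feed these bits to the circuits for $2F$ and $U$, using (N-1), and clip each output coordinate to its known range. Let $f$ and $u$ be the averages of these outputs over $r$. Their total size is $\mathrm{poly}(s,1/\eta)$.

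The resulting SIPS value at $(x,x')$ is an average over pairs $(r,r')$. If $r$ is not bad for $x$ and $r'$ is not bad for $x'$, then (11) puts the corresponding term within $4\delta+O(\eta)$ of $H(x,x')$. The other terms form a fraction at most $2\eta^3$, and each has magnitude $O(\eta^{-2})$. The error relative to $h$ is therefore at most $5\delta+O(\eta)$. Taking $\eta$ to be a sufficiently small multiple of $\varepsilon$ completes the proof. □
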